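# Dependence and the Training Sample Size in High-Dimensional Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that two populations in $\mathbb R^p$ are separated, with a margin proportional to $p$, by an unknown quadratic function whose coefficients have bounded absolute row sums. Standard bounds ask for a training sample of order $\ln p$. For bounded features, and for fixed relative margin and accuracy, we show that order $\ln\kappa$ suffices and cannot be improved in general. Here $\kappa$ is a normalized fourth moment of the inner product of two centered observations, and it stays bounded under weak dependence. We apply this to pairs of populations whose Bhattacharyya distance is at least $\delta p$, with $\delta$ small and fixed. For Gaussian copula populations with bounded latent means, variances and precision row sums, the minimax sample size has order $\ln s$, where $s$ bounds $\mathrm{tr}(\Sigma^2)/p$. For Ising populations with bounded fields, degree at most $d$ and couplings at most $\beta$ in absolute value, it has order $\delta^{-1}\ln(1/\delta)$ for large $p$ if $(d-1)\tanh\beta<1$, and order $\ln p$ if $(d-1)\tanh\beta>1$.

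## 1. Introduction

A vector $x\in\mathbb R^p$ is drawn with equal probabilities from $P_1$ or $P_2$, and its class is coded as $y=1$ or $y=-1$, respectively. Both populations are unknown, and $n$ independent training vectors are available from each. The error $R$ of a possibly randomized rule is its misclassification probability, averaged over the training data. For normal populations, and for binary populations with pairwise interactions, the Bayes rule is the sign of a quadratic function

$$Q(x)=\langle x,Bx\rangle+\langle b,x\rangle+b_0. \tag{1.1}$$

When many features contribute to the difference between the classes, $yQ(x)$ is typically of order $p$. We ask whether $n$ must then grow with $p$ at all.

### 1.1 Rules that estimate the structure

Sparse versions of quadratic discriminant analysis (QDA) estimate $B$ and $b$. Their guarantees require $n$ to grow at least like $\ln p$ (Li and Shao, 2015; Cai and Zhang, 2021). Wang et al. (2021) obtained phase diagrams in which $n$ is a power of $p$.

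Without a distributional model, the margin bound of Schapire et al. (1998) also asks for order $\ln p$. The refinement of Langford et al. (2001) rewards classifiers that spread their weight over many terms. It does not remove the logarithm here, because as few as $p$ of the $p^2$ products $x_jx_l$ may be useful.

### 1.2 Rules that fix the structure in advance

Wu, Qin and Zhu (2019) replaced each covariance matrix by one with constant diagonal and constant off-diagonal entries. They emphasized that the resulting rules are consistent with no relation between $n$ and $p$. Their semiparametric version does need such a relation, roughly $\ln p\ll n^{1/3}$. Aoshima and Yata (2015) allow even a fixed $n$.

These rules detect differences in means, variances and average correlation. Wu, Qin and Zhu closed by asking which richer structures could be used, expecting that the number of parameters would have to remain small.

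Results on testing suggest that it need not. For normal data with bounded spectrum, a squared Frobenius distance of order $p$ between covariance matrices is detectable as soon as $n\to\infty$ (Li and Chen, 2012; Cai and Ma, 2013). Jiao et al. (2025) found sharp thresholds of a similar kind for a hidden matching. In classification, however, the decision concerns a single new vector.

### 1.3 Binary data

The binary counterpart of the normal model is the Ising model. For fixed degree and fixed bounds on the edge strengths, recovering its graph takes order $\ln p$ observations at every temperature (Santhanam and Wainwright, 2012; Klivans and Meka, 2017). Strong dependence is known to defeat particular recovery algorithms (Bento and Montanari, 2009). Daskalakis et al. (2019) studied the associated testing problems.

### 1.4 Outline and summary

Section 2 gives a distribution-free rule that competes with every quadratic function having bounded row sums. Its sample size involves the logarithm of a measure of dependence, in place of $\ln p$. Section 3 finds the order of the minimax sample size for normal and transformed normal data. Section 4 shows that, for Ising models, this order jumps from a constant to $\ln p$ at the tree uniqueness threshold. Section 5 discusses the limits of the results. All proofs are in the Supplementary Materials.

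## 2. QDA with an unknown quadratic function

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for vector norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for $L^q$ norms. A tilde denotes an independent copy. The mean and covariance of $P_i$ are $\mu_i$ and $\Sigma_i$, and $\Delta\mu=\mu_1-\mu_2$. Positive constants $c$ and $C$ may change from line to line.

### 2.1 Basic conditions

For a population $P$ with mean $\mu$, define

$$\kappa(P)=p^{-2}\,\mathbb E\langle x-\mu,\tilde x-\mu\rangle^4 .$$

We use two conditions.

(C.1) Both populations are supported on $[-1,1]^p$.

(C.2) $\kappa(P_i)\le\kappa$ for $i=1,2$, where $\kappa\ge2$.

Under (C.1), $\kappa(P_i)\le256p^2$ always, and $\kappa(P_i)\le C$ for independent features. For a normal population, $\kappa(P)$ is of order $\{\mathrm{tr}(\Sigma^2)/p\}^2$.

Let $\mathcal Q$ consist of the functions (1.1) with $B$ symmetric and $|b_j|+\sum_l|B_{jl}|\le1$ for every $j$. No coefficient is required to vanish. The margin error of $Q$ is

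$$R_\delta(Q)=\mathbb P\{yQ(x)\le\delta p\}.$$

### 2.2 Main method: boosted QDA

Fix $\delta,\varepsilon\in(0,1/2)$, and put

$$\gamma=\delta\varepsilon/160,\qquad T=\lceil16/\gamma^2\rceil+1,\qquad L=\lceil(14/(\delta\varepsilon))^2\rceil .$$

To form an *example*, draw $y$ by a fair coin and take an unused training vector $x$ from that class. Let $\bar x$ be the mean of $L$ further unused vectors from class 1, and set

$$u=(x-\bar x)/2,\qquad \phi=(\mathbf 1_p,\ u,\ u\otimes u)\in[-1,1]^N,\qquad N=2p+p^2 .$$

The vector to be classified is turned into $\phi$ in the same way.

The *booster* receives $2kT$ examples and starts from $F_0=0$. In round $t=1,\dots,T$, it gives each example the weight $r=\min\{1,(1-yF_{t-1}(\phi))_+\}$ and takes three steps.

1. For each of $k$ fresh examples, draw conditionally independent signs $\sigma_a$, $1\le a\le N$, with means $ry\phi_a/2$. Let $\hat g_a$ be twice the average of $\sigma_a$ over these examples. Put $\hat w_a=\mathrm{sign}(\hat g_a)\mathbf 1\{|\hat g_a|>3\gamma\}$.
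2. Clip each of the functions $\langle\hat w,\phi\rangle/(2^i\gamma p)$, $1\le i\le k$, to $[-1,1]$. Let $h$ be the one that maximizes the average of $ryh$ over $k$ more examples.
3. Set $F_t=F_{t-1}+\gamma h/4$.

The full rule draws $8kT$ examples and runs the booster on every subsequence of length $2kT$. Its candidates are all the resulting rules $\mathrm{sign}\,F_t$, $0\le t\le T$, with $\mathrm{sign}\,0=1$. One more candidate is

$$\mathrm{sign}\,\langle x-(x_1+x_2)/2,\ \tilde x_1-\tilde x_2\rangle, \tag{2.1}$$

where $x_i,\tilde x_i$ are unused vectors from class $i$. The rule selects the candidate with the fewest errors on $\lceil kT/\varepsilon^2\rceil$ new examples. The integer $k$ is taken as large as $n$ permits, so $\kappa$ need not be known.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $p$, if (C.1) and (C.2) hold and*

$$n\ge C\delta^{-6}\varepsilon^{-8}\ln\frac{\kappa}{\delta\varepsilon},$$

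*then boosted QDA satisfies $R\le\inf_{Q\in\mathcal Q}R_\delta(Q)+8\varepsilon$.*

**Remark 1.** When $k$ is bounded, Step 1 retains a positive fraction of the useless products, so almost all of its selections may be false. They are harmless because their contributions nearly cancel, and (C.2) controls that cancellation.

**Remark 2.** The outer iteration is gradient boosting (Friedman, 2001). The enumeration followed by validation is modeled on Hopkins et al. (2022). The new ingredient is the analysis of Steps 1 and 2. Theorem 3(c) shows that the order $\ln\kappa$ cannot be lowered for small fixed $\delta$ and $\varepsilon$.

## 3. Normal and transformed normal data

Let $D(P_1,P_2)=-\ln\int\sqrt{dP_1\,dP_2}$ be the Bhattacharyya distance. From now on, fix $\varepsilon\in(0,1/4]$. For a class $\mathcal P$ of pairs of populations, let $n^*(\mathcal P,\delta)$ be the least $n$ for which some rule has $R\le\varepsilon$ on every pair in $\mathcal P$ with $D\ge\delta p$.

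Let $\mathcal N(M,s)$ consist of the pairs that satisfy the following conditions.

(N.1) There are unknown strictly monotone transformations of the individual features, common to both classes, that turn $P_i$ into $N(\mu_i,\Sigma_i)$.

(N.2) For all $i$ and $j$, $\ |\mu_{ij}|\le M$, $\ (\Sigma_i)_{jj}\le M$ and $\sum_l|(\Sigma_i^{-1})_{jl}|\le M$.

(N.3) $\mathrm{tr}(\Sigma_i^2)\le sp$ for $i=1,2$.

In these conditions, $\mu_i$ and $\Sigma_i$ refer to the transformed data.

**Theorem 2.** *Let $M\ge3$ and $0<\delta\le\delta_0$, where $\delta_0$ is an absolute constant. There are $c,C,s_0$, depending only on $M,\delta,\varepsilon$, such that*

$$c\ln s\le n^*(\mathcal N(M,s),\delta)\le C\ln s\qquad\text{whenever } s_0\le s\le p .$$

*The lower bound holds even for normal populations with zero means and unit variances.*

**Remark 3.** If $\mathrm{tr}(\Sigma_i^2)=O(p)$, a bounded training sample suffices, although $p$ transformations and two covariance matrices are unknown. The two classes may have identical marginal distributions and identical average correlations.

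**Remark 4.** The pairs used in the lower bound satisfy conditions (C.1), (A.1), (A.3) and (A.4) of Wu, Qin and Zhu. Only their condition (A.2), a gap between the pooled parameters, fails. If that gap is replaced by $D\ge\delta p$, then no rule is uniformly consistent with $n=o(\ln p)$.

## 4. A phase transition for binary data

An Ising population on $\{-1,1\}^p$ has probabilities proportional to $\exp\{\frac12\langle x,Jx\rangle+\langle h,x\rangle\}$, where $J$ is symmetric with zero diagonal. We assume $|h|_\infty\le1$ and consider two classes of pairs.

- In $\mathcal I(d,\beta)$, with $d\ge3$ and $\beta>0$, each row of each $J$ has at most $d$ nonzero entries, all at most $\beta$ in absolute value.
- In $\mathcal W(\lambda)$, with $\lambda>0$, each row of each $J$ has absolute sum at most $\lambda$.

The two graphs are unknown and may differ.

**Theorem 3.** *For each of these classes there is $\delta_0>0$ such that the following hold for $0<\delta\le\delta_0$.*

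*(a) If $(d-1)\tanh\beta<1$, then for all sufficiently large $p$,*

$$c\,\delta^{-1}\ln(1/\delta)\le n^*(\mathcal I(d,\beta),\delta)\le C\delta^{-1}\ln(1/\delta).$$

*(b) If $\lambda<1$, then for all sufficiently large $p$,*

$$c\,\delta^{-2}\le n^*(\mathcal W(\lambda),\delta)\le C\delta^{-2}.$$

*(c) If $(d-1)\tanh\beta>1$, or if $\lambda>1$, let $\mathcal P_\kappa$ be the part of the corresponding class that satisfies (C.2). Then*

$$c\ln\kappa\le n^*(\mathcal P_\kappa,\delta)\le C\ln\kappa\qquad\text{whenever }\kappa_0\le\kappa\le256p^2 .$$

*In particular, the minimax sample size of the whole class has order $\ln p$.*

*The constants depend only on $\varepsilon$ and on $(d,\beta)$ or $\lambda$, and in (c) also on $\delta$. The required size of $p$ in (a) and (b) may depend on $\delta$.*

A much simpler rule attains (a) and (b). From class $i$, form $k$ differences $v_{it}=(x_{it}-\tilde x_{it})/\sqrt2$, and put

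$$\hat\Delta=\frac1k\sum_{t=1}^k\left(v_{1t}v_{1t}^{\top}-v_{2t}v_{2t}^{\top}\right).$$

Let $W$ have zero diagonal and off-diagonal entries $\eta_\tau(\hat\Delta_{jl})$, where $\eta_\tau(z)=\mathrm{sign}(z)(|z|-\tau)_+$. Take two more vectors $x_i,\tilde x_i$ from each class, let $x_0=(x_1+x_2)/2$, and define

$$G(x)=\langle x-x_0,W(x-x_0)\rangle+\langle x_1-x_2,x\rangle. \tag{4.1}$$

Assign $x$ to class 1 if $G(x)>\{G(\tilde x_1)+G(\tilde x_2)\}/2$. We take $\tau$ to be a small multiple of $\sqrt\delta$ in (a), and $\tau=0$ in (b). Neither threshold involves $p$.

## 5. Discussion

The sample size of Wu, Qin and Zhu is free of $p$ because their rules estimate very few covariance parameters. Our results show that weak dependence gives the same freedom with order $p^2$ unknown coefficients. Under strong dependence, the freedom is lost in the worst case, and prior knowledge of the structure has real value. For example, their rule can handle compound symmetry, where $s$ is of order $p$, with $n$ growing arbitrarily slowly. Our results therefore do not contain theirs.

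Three limitations remain. The critical cases $(d-1)\tanh\beta=1$ and $\lambda=1$ are not settled. The dependence on $\delta$ is shown to be sharp only in Theorem 3(a) and (b). Finally, (4.1) is easy to compute, but the constants and the enumeration make boosted QDA mainly a theoretical device.

## Supplementary Materials

### S1. Proof of Theorem 1

For a random vector $z$, put $[z]=\|\mathbb Ez^{\otimes4}\|_F^{1/4}$. For independent $z_1,z_2$, the Cauchy–Schwarz inequality for the moment tensors gives

$$\|\langle z_1,z_2\rangle\|_4\le[z_1][z_2], \tag{S.1}$$

with equality if their laws agree. Expanding $\langle z_1+z_2,\tilde z_1+\tilde z_2\rangle$ then shows that $[z_1+z_2]\le[z_1]+[z_2]$, even for dependent summands. For a constant vector, $[z]=|z|$. For a mixture, $[z]$ is at most its largest value over the components. Condition (C.2) says that $[x-\mu_i]\le\vartheta:=(\kappa p^2)^{1/8}$ under $P_i$.

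**Lemma 1.** *Let $(\phi,y)$ have any law on $[-1,1]^N\times\{\pm1\}$, with $N\le3p^2$ and $\|\langle\phi,\tilde\phi\rangle\|_2\le Kp$ for some $K\ge2$. Suppose that $y\langle w,\phi\rangle\ge\delta/20$ almost surely, where $|w|_1\le1$ and $|w|_\infty\le1/p$. Let $r(\phi,y)\in[0,1]$ satisfy $\mathbb Er\ge\varepsilon$. If $k\ge C\gamma^{-2}\ln(K/\gamma)$, then with probability at least $1-\gamma^4$, Steps 1 and 2 return $h$ with $\mathbb E(ryh)\ge\gamma/4$.*

*Proof.* Put $g=\mathbb E(ry\phi)$ and $\Gamma=\mathbb E\phi\phi^\top$. Then $\|\Gamma\|_F\le Kp$ and $|g|^2\le\mathbb E|\langle\phi,\tilde\phi\rangle|\le Kp$. Since $\langle w,g\rangle\ge8\gamma$, at least $4\gamma p$ indices have $|g_a|>4\gamma$. The set $A=\{a:|g_a|>2\gamma\}$ has at most $Kp/(4\gamma^2)$ elements. By Hoeffding's inequality,

$$\mathbb P(|\hat g_a-g_a|\ge\gamma)\le q:=2e^{-k\gamma^2/8}.$$

*The indices outside $A$.* Let $Z=\sum_{a\notin A}\hat w_a\phi_a$, where $\phi$ is independent of $\hat w$. For $a\notin A$ we have $\mathbb E\hat w_a^2\le q$.

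The mean $\mathbb E\hat w_a$ is an odd function of $g_a$ alone. Its derivative is the covariance of $\hat w_a$ with the score of $k$ independent signs of mean $g_a/2$, and that score has variance at most $k$. The derivative is thus at most $\sqrt{kq}$ in absolute value on $[-2\gamma,2\gamma]$. Hence $|\mathbb E\hat w_a|\le\sqrt{kq}\,|g_a|$.

Next let $V=\mathrm{Cov}(ry\phi)$. Since $0\preceq V\preceq\Gamma$, we have $\|V\|_F\le Kp$. For $a\ne a'$, the signs $\sigma_a$ and $\sigma_{a'}$ have covariance $V_{aa'}/4$ and variances at least $3/4$. Their correlation $\rho$ therefore satisfies $|\rho|\le|V_{aa'}|/3$.

Expand $\hat w_a$ and $\hat w_{a'}$ in products of standardized signs, indexed by subsets $S$ of the $k$ examples. Products with different $S$ are uncorrelated, and those with the same nonempty $S$ have correlation $\rho^{|S|}$. This is the tensorization argument of Witsenhausen (1975). For distinct $a,a'\notin A$, it gives

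$$|\mathrm{Cov}(\hat w_a,\hat w_{a'})|\le q|V_{aa'}|/3 .$$

Adding the contributions of variances, covariances and means, we get

$$\mathbb EZ^2=\sum_{a,a'\notin A}\mathbb E(\hat w_a\hat w_{a'})\Gamma_{aa'}\le qN+\frac q3\|V\|_F\|\Gamma\|_F+kq|g|^2\|\Gamma\|_F\le5kqK^2p^2 .$$

*The indices in $A$.* Let $U$ count the $a\in A$ with $|\hat g_a-g_a|\ge\gamma$, so that $\mathbb EU\le qKp/(4\gamma^2)$. By Markov's inequality and the choice of $k$, with probability at least $1-\gamma^4/2$,

$$U+\mathbb E(|Z|\mid\hat w)\le\gamma^2p .$$

On this event, the set $A_0=\{a\in A:\hat w_a=\mathrm{sign}\,g_a\}$ has at least $3\gamma p$ elements. Also $|A_0|\le2^k\gamma p$, so one of the scales $\ell=2^i\gamma p$ lies in $[|A_0|,2|A_0|)$.

The function $\ell^{-1}\sum_{a\in A_0}\mathrm{sign}(g_a)\phi_a$ takes values in $[-1,1]$, and its product with $ry$ has mean at least $\gamma$. The clipped function at scale $\ell$ differs from it by at most $(U+|Z|)/\ell$. That candidate therefore has $\mathbb E(ryh)\ge2\gamma/3$.

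All $k$ averages in Step 2 are accurate to $\gamma/8$, except with probability at most $2ke^{-k\gamma^2/128}\le\gamma^4/2$. The selected function then has $\mathbb E(ryh)\ge2\gamma/3-\gamma/4\ge\gamma/4$. ∎

*Proof of Theorem 1.* There are at most $(T+1)2^{8kT}+1$ candidates. By Hoeffding's maximal inequality, validation adds at most $4\varepsilon$ to the expected error of the best one. It suffices to bound that expected error by $R_\delta(Q)+4\varepsilon$ for each $Q\in\mathcal Q$.

Suppose first that $|\Delta\mu|\ge14\vartheta/\varepsilon$. By (S.1), the statistic in (2.1) differs from $y|\Delta\mu|^2/2$ by at most $3\vartheta|\Delta\mu|+4\vartheta^2\le7\vartheta|\Delta\mu|$ in $L^4$. By Markov's inequality, its expected error is at most $\varepsilon$.

Suppose now that $|\Delta\mu|<14\vartheta/\varepsilon$. The triangle inequality gives $[u]\le8\vartheta/\varepsilon$. Since $\langle\phi,\tilde\phi\rangle=p+\langle u,\tilde u\rangle+\langle u,\tilde u\rangle^2$,

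$$\|\langle\phi,\tilde\phi\rangle\|_2\le K_0p,\qquad K_0=2+(8/\varepsilon)^4\sqrt\kappa .$$

If $|b_0|>p$, then $Q$ has constant sign on the cube, so $R_\delta(Q)\ge1/2$ and the constant candidate suffices. Otherwise $|Q(\mu_1)|\le2p$, and

$$Q(\mu_1+2u)=Q(\mu_1)+\langle2b+4B\mu_1,u\rangle+4\langle u,Bu\rangle=10p\,\langle w,\phi\rangle .$$

Here the constant is shared equally among the $p$ constant features, so $|w|_1\le1$ and $|w|_\infty\le1/p$. The partial derivatives of $Q$ are bounded by 7 on $[-3,3]^p$, which gives

$$\mathbb E|Q(\mu_1+2u)-Q(x)|\le7\,\mathbb E|\bar x-\mu_1|_1\le7p/\sqrt L .$$

The event $\mathcal G=\{y\langle w,\phi\rangle\ge\delta/20\}$ therefore satisfies $\mathbb P(\mathcal G^c)\le R_\delta(Q)+\varepsilon$. If $\mathbb P(\mathcal G)<1/2$, the constant candidate again suffices.

If $\mathbb P(\mathcal G)\ge1/2$, the conditional law given $\mathcal G$ meets the distributional assumptions of Lemma 1 with $K=2K_0$. Except with probability $e^{-kT}\le\varepsilon$, at least $2kT$ of the $8kT$ examples lie in $\mathcal G$. The first $2kT$ of them are independent draws from that conditional law. Consider the run on this subsequence, with expectations taken under that law.

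Let $\Psi(z)=\int_z^\infty\min\{1,(1-v)_+\}\,dv$. It is nonnegative, $\Psi(0)=1/2$, and $\Psi'$ is 1-Lipschitz. A round with $\mathbb E(ryh)\ge\gamma/4$ thus lowers $\mathbb E\Psi(yF)$ by at least $\gamma^2/32$. This cannot happen $T$ times. By Lemma 1, except with probability $T\gamma^4\le\varepsilon$, some round has $\mathbb Er<\varepsilon$.

Since $r=1$ on misclassified examples, the corresponding candidate has unconditional error at most $\mathbb P(\mathcal G^c)+\varepsilon$. Adding the two exceptional probabilities gives $R_\delta(Q)+4\varepsilon$.

Finally, the rule uses at most $CLkT/\varepsilon^2\le Ck\delta^{-4}\varepsilon^{-6}$ vectors per class. The assumed $n$ therefore permits the $k$ required by Lemma 1. ∎

### S2. Upper bounds in Theorems 2 and 3(c)

Let $F=\ln(dP_1/dP_2)$. If $D\ge\delta p$, Markov's inequality gives

$$\mathbb P(yF\le\delta p)\le e^{\delta p/2}\,\mathbb Ee^{-yF/2}\le e^{-\delta p/2}. \tag{S.2}$$

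This is as small as needed when $s_0$ or $\kappa_0$ is large, since $p$ is then large.

For a pair in $\mathcal W(\lambda)$, we have $F/(\lambda+2)\in\mathcal Q$. Also $\mathcal I(d,\beta)\subset\mathcal W(d\beta)$. Theorem 1 now gives the upper bound in Theorem 3(c).

For Theorem 2, sign changes preserve (N.2) and (N.3), so we may take the transformations to be increasing. The rule will use only ranks, so we may analyze it on the normal data.

Replace each vector $x$ by $u\in[-1,1]^p$, where $Hu_j$ is $\Phi^{-1}(\hat F_j(x_j))$ clipped to $[-H,H]$. Here $\Phi$ is the standard normal distribution function. The empirical distribution function $\hat F_j$ is computed from $L_0$ class-1 vectors used for this $x$ alone. We apply Theorem 1 to the two laws of $u$.

*The margin.* By (N.2), $\Sigma_i\succeq I/M$. As a quadratic in $v_j=(x_j-\mu_{1j})/(\Sigma_1)_{jj}^{1/2}$, the function $F$ has row sums bounded in terms of $M$. The clipped quantile function is Lipschitz on $[0,1]$, so in both classes

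$$\|Hu_j-v_j\|_2\le C/H+C_H/\sqrt{L_0}.$$

Choose $H$ and then $L_0$, depending only on $M,\delta,\varepsilon$, so that $\mathbb E|F(Hu)-F(v)|\le\delta\varepsilon p/8$. By (S.2), a constant multiple of $F(Hu)$ belongs to $\mathcal Q$ and has $R_{\delta'}\le\varepsilon/2$, for some $\delta'=\delta'(M,\delta,\varepsilon)>0$.

*Condition (C.2).* The vector $u$ is computed column by column from a matrix with $L_0+1$ independent normal rows. Write this matrix as $X^\circ$ plus independent $N(0,1/M)$ entries. The rows of $X^\circ$ have covariances $\Sigma_i-I/M$, whose squared Frobenius norms are at most $sp$. Decompose $u-\mathbb Eu=e+g$, where $e=u-\mathbb E(u\mid X^\circ)$.

Given $X^\circ$, the $e_j$ are independent, centered and bounded. Hence $[e]^8\le Cp^2$.

Each $g_j$ is a centered function of column $j$ of $X^\circ$, and Gaussian smoothing bounds its partial derivatives by $\sqrt M$. Pisier's (1986) inequality states that

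$$\|f(X)-\mathbb Ef(X)\|_4\le\tfrac\pi2\|\langle\nabla f(X),\xi\rangle\|_4$$

for Lipschitz $f$ and normal $X$, where $\xi$ is an independent centered copy of $X$. Applying it in $X^\circ$ and then in $\tilde X^\circ$ gives

$$\|\langle g,\tilde g\rangle\|_4\le C\sum_{a,a'=0}^{L_0}\Big\|\sum_j(\partial_ag_j)(\partial_{a'}\tilde g_j)\,\xi_{aj}\tilde\xi_{a'j}\Big\|_4 .$$

Given the derivatives, each inner sum is a Gaussian quadratic form with second moment at most $Csp$. Its $L^4$ norm is at most three times its $L^2$ norm. Thus $[g]^8\le Cs^2p^2$, and (C.2) holds with $\kappa=Cs^2$. Theorem 1, with accuracy $\varepsilon/16$, gives $n^*\le C\ln s$. ∎

### S3. Upper bounds in Theorem 3(a) and (b)

For a function on $\{-1,1\}^p$, let $\partial_jf$ be half the difference between its values at $x_j=1$ and $x_j=-1$. Define

$$I_{jl}=\tfrac12\{\mathbb E(x_l\mid x_j=1)-\mathbb E(x_l\mid x_j=-1)\},$$

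so that $\Sigma_{jl}=\mathrm{Var}(x_j)I_{jl}$. The next lemma uses known arguments: the recursion of Weitz (2006), and stochastic localization as in Chen and Eldan (2022).

**Lemma 2.** *(i) Under the restrictions on $J$ in (a) or (b), and for arbitrary $h$, we have $\sum_l|I_{jl}|\le C$ and $\mathrm{Var}f\le C\,\mathbb E|\nabla f|^2$ for every $f$.*

*(ii) If $J$ has absolute row sums at most $\lambda$, for any $\lambda>0$, and $|h|_\infty\le1$, then $\mathrm{Var}f\ge c_\lambda\mathbb E|\nabla f|^2$ for every $f$ of degree at most two.*

*Proof.* For a graph $\mathsf G$ with given couplings, let $S(\mathsf G,j)$ be the supremum over $h$ of $\sum_l|I_{jl}|$. Conditioning on $x_j=\pm1$ gives a model on $\mathsf G-j$ with fields $h_l\pm J_{jl}$. Switch these fields one at a time. The switch at $l$ leaves the conditional law given $x_l$ unchanged, and moves $\mathbb Ex_l$ by at most $2\tanh|J_{jl}|$. Hence

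$$S(\mathsf G,j)\le1+\sum_l\tanh|J_{jl}|\,S(\mathsf G-j,l).$$

In case (b), induction gives $S\le1/(1-\lambda)$. In case (a), each neighbor of $j$ has degree at most $d-1$ in $\mathsf G-j$, and induction gives $S\le1+d\tanh\beta/\{1-(d-1)\tanh\beta\}$. In particular, $\Sigma\preceq CI$ for all $h$.

Now let $\lambda$ bound the row sums, and put $A=J+\lambda I$, so that $0\preceq A\preceq2\lambda I$. Observe $Y_t=tA^{1/2}x+B_t$, where $B_t$ is an independent Brownian motion. The posterior law of $x$ at time $t\le1$ is Ising, with interaction $(1-t)J$ and field $h+A^{1/2}Y_t$. Under the assumptions of (i), the filtering equation gives

$$\frac d{dt}\mathbb E\,\mathrm{Var}_tf=-\mathbb E|A^{1/2}\mathrm{Cov}_t(x,f)|^2\ge-C\,\mathbb E\,\mathrm{Var}_tf .$$

So $\mathrm{Var}f\le C\,\mathbb E\,\mathrm{Var}_1f$. At time 1 the coordinates are independent, with variances $v_j\le1$, and $\mathrm{Var}_1f\le\sum_jv_j\mathbb E_1(\partial_jf)^2$. This proves (i).

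For degree at most two, the orthogonal expansion under a product law gives $\mathrm{Var}_1f\ge\frac12\sum_jv_j\mathbb E_1(\partial_jf)^2$. Given $x$, the $j$th posterior field is normal with variance $\lambda$ and mean at most $1+2\lambda$ in absolute value. Thus $\mathbb E(v_j\mid x)\ge c_\lambda$. Since $\mathrm{Var}f\ge\mathbb E\,\mathrm{Var}_1f$, (ii) follows. ∎

*The signal.* Put $\Delta J=J_1-J_2$, $\Delta h=h_1-h_2$, $\Delta=\Sigma_1-\Sigma_2$ and $\bar\mu=(\mu_1+\mu_2)/2$. Let $P^t\propto P_1^{1-t}P_2^t$, with mean $\mu^t$. Let $\mathcal J=\mathbb E_{P_1}F-\mathbb E_{P_2}F$. Differentiating the log normalizing constant of $P^t$ gives

$$\mathcal J=\int_0^1\mathrm{Var}_{P^t}F\,dt,\qquad D=\frac12\int_0^1\min(t,1-t)\,\mathrm{Var}_{P^t}F\,dt .$$

Lemma 2(ii), applied first to linear functions and then to $F$, gives $\mathrm{Var}_{P^t}F\ge c(\|\Delta J\|_F^2+|\Delta J\mu^t+\Delta h|^2)$. In particular,

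$$c\|\Delta J\|_F^2\le D\le\mathcal J/4. \tag{S.3}$$

The covariance bound holds for all fields, so $\ln\mathbb E_{P_i}e^{\langle v,x-\mu_i\rangle}\le C|v|^2$. The variational formula for relative entropy then yields $|\mu^t-\mu_i|^2\le C\,\mathrm{KL}(P^t\|P_i)\le C\mathcal J$. As $\Delta J$ has bounded operator norm, it follows that $|\Delta J\bar\mu+\Delta h|^2\le C\mathcal J$.

Let $E$ be the support of $\Delta J$, and let $S=\sum_{(j,l)\in E}\Delta_{jl}^2+|\Delta\mu|^2$. Then

$$\mathcal J=\tfrac12\langle\Delta J,\Delta\rangle+\langle\Delta J\bar\mu+\Delta h,\Delta\mu\rangle\le C\sqrt{\mathcal JS}.$$

Thus $S\ge c_1\delta p$ for a constant $c_1>0$. In case (a), $|E|\le2dp$, and we take $\tau^2=c_1\delta/(16d)$. In both cases, $2\tau^2|E|\le S/4$.

*The noise.* Put $\xi=\hat\Delta-\Delta$. Hoeffding's inequality gives $\mathbb E\eta_\tau(\xi_{jl})^2\le\omega^2:=64k^{-1}e^{-k\tau^2/32}$. The function $\eta_\tau$ is 1-Lipschitz, and $\Delta$ has bounded absolute row sums. Hence $\mathbb E\|W\|_F^2\le Cp+2p^2\omega^2$.

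To bound $(W\Delta\mu)_j$, condition on the $j$th coordinates of the $4k$ vectors used in $\hat\Delta$. Changing coordinate $l\ne j$ of one vector changes $(W\Delta\mu)_j$ by at most $C|\Delta\mu_l|/k$. By Lemma 2(i) and tensorization, the conditional variance is at most $C|\Delta\mu|^2/k$.

If the $l$th coordinates were drawn from their unconditional laws, then $\hat\Delta_{jl}$ would be symmetric and $W_{jl}$ would have mean zero. For each vector, the conditional and unconditional laws of $x_l$ are within $|I_{jl}|$ in total variation. Coupling them bounds the conditional mean of $W_{jl}$ by $C(|I^{(1)}_{jl}|+|I^{(2)}_{jl}|)$, where the superscript gives the class. These bounds have bounded sums over $l$. Therefore $\mathbb E|W\Delta\mu|^2\le Cp(1+S/k)$.

Put $V=p+p^2\omega^2+pS/k$. In either class, $x-x_0$ is independent of $W$, with mean $\pm\Delta\mu/2$ and covariance at most $CI$. Lemma 2(i) gives

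$$\mathbb E\,\mathrm{Var}_{P_i}G\le C\,\mathbb E|2W(x-x_0)+x_1-x_2|^2\le CV .$$

*The error.* Given $W,x_1,x_2$,

$$\mathbb E_{P_1}G-\mathbb E_{P_2}G=\langle W,\Delta\rangle+2\langle W\Delta\mu,\bar\mu-x_0\rangle+\langle x_1-x_2,\Delta\mu\rangle .$$

For $j\ne l$, monotonicity and the Lipschitz property give

$$\Delta_{jl}W_{jl}\ge|\Delta_{jl}|(|\Delta_{jl}|-2\tau)_+-|\Delta_{jl}|\,|\eta_\tau(\xi_{jl})| .$$

On $E$, use $z(z-2\tau)_+\ge z^2/2-2\tau^2$ for $z\ge0$. Since $\sum_{j,l}|\Delta_{jl}|\le Cp$, the difference of means is at least $S/4-X$, where $\mathbb E|X|\le C\sqrt V$. Markov's inequality, applied to $X$ and to the deviations of $G(x)$, $G(\tilde x_1)$ and $G(\tilde x_2)$, yields

$$R\le\frac{C\sqrt V}{S}\le C\Big(\frac1{\delta\sqrt p}+\frac\omega\delta+\frac1{\sqrt{k\delta}}\Big).$$

For $p\ge C\delta^{-2}$, this is at most $\varepsilon$ when $k\ge C\delta^{-1}\ln(1/\delta)$ in (a), or $k\ge C\delta^{-2}$ in (b). ∎

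### S4. Lower bounds

Arrange the training vectors and $x$ as the rows of a $(2n+1)\times p$ matrix. Our classes are closed under relabeling of the features, so we may apply one uniformly random permutation to all the columns. Let $\Lambda_i$ be the resulting law when $x\sim P_i$. Every rule has worst-case error at least $\frac12-\frac14\|\Lambda_1-\Lambda_2\|$, where $\|\cdot\|$ is the $L^1$ norm of a signed measure. It suffices to make this norm less than 1.

For signed measures on tuples of columns, let $\alpha*\alpha'$ be the symmetrization of their product. Powers refer to this operation. It is commutative and associative, and $\|\alpha*\alpha'\|\le\|\alpha\|\,\|\alpha'\|$.

Let $\nu$ be the law of a column with independent standard normal entries, or independent fair signs. We identify measures with their densities relative to powers of $\nu$. Call a function of $a$ columns *degenerate* if it integrates to zero in each column. For such an $f$,

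$$\|f*\nu^N\|\le\binom{N+a}a^{-1/2}\|f\|_2\le\sqrt{a!}\,N^{-a/2}\|f\|_2, \tag{S.4}$$

because the density of $f*\nu^N$ is an average of $\binom{N+a}a$ orthogonal terms. This is the usual variance bound for degenerate U-statistics. Han and Niles-Weed (2024) use related expansions for permutation mixtures.

#### S4.1 Large blocks conceal correlated pairs

Let $\Omega$ be the law of a block of $m$ columns. Suppose that, given some latent variables, the columns are independent with laws $\nu+e_1,\dots,\nu+e_m$. Let $\xi\sim\nu$ be one of the latent variables, and put $\bar e_\xi=m^{-1}\sum_j\mathbb E(e_j\mid\xi)$.

**Lemma 3.** *Let $\pi$ be a law of two columns, and let $A\ge1$. Suppose that $\mathbb E\|e_j\|_2^4\le A^4$ for all $j$, and that*

$$\pi-\nu^2=\iint f(\xi,\xi')\,\bar e_\xi\otimes\bar e_{\xi'}\,d\nu(\xi)\,d\nu(\xi')$$

*for a degenerate $f$ with $\|f\|_2\le A$. Let $2\le m\le p^{1/4}$, $q=\lfloor p/4\rfloor$, $r=\lfloor p/(4m)\rfloor$ and $N_0=p-2q-rm$. Then*

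$$\|(\pi^q-\nu^{2q})*\Omega^r*\nu^{N_0}\|\le CA^4/m .$$

*Proof.* Let $\Omega_\xi$ be the block law given $\xi$, and define

$$\alpha=\iint f(\xi,\xi')\,\Omega_\xi*\Omega_{\xi'}\,d\nu\,d\nu .$$

The measure $\alpha*\Omega^r$ is the image of $f*\nu^r$ under a Markov kernel, which replaces each latent column by a block and then shuffles. By (S.4), $\|\alpha*\Omega^r\|\le2A/r$.

Telescoping gives $(\nu+e_1)*\dots*(\nu+e_m)=\nu^m+H$, where $H$ is a sum of $m$ terms, each an $e_j$ times a probability measure. Telescoping again gives $H=H_1+H_2$. Here $H_1=\sum_je_j*\nu^{m-1}$, and $H_2$ is a sum of $\binom m2$ terms, each an $e_i*e_j$ times a probability measure.

Use primes for the second block. Since $f$ is degenerate, only

$$H*H'=H_1*H_1'+H_2*H'+H_1*H_2'$$

contributes to $\alpha$. The first term contributes $m^2(\pi-\nu^2)*\nu^{2m-2}$. The others consist of at most $m^3$ terms, each with three factors of type $e$.

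Put $N=N_0-2m+2\ge p/4$. After multiplication by $\nu^N$, each of those terms has norm at most $3N^{-3/2}$ times the product of the three $L^2$ norms, by (S.4). By the Cauchy–Schwarz inequality and the independence of the two blocks, the integral of that product against $|f|$ is at most $A^4$. Therefore

$$m^2\|(\pi-\nu^2)*\Omega^r*\nu^{N_0}\|\le2A/r+3m^3A^4N^{-3/2}.$$

Replace the $q$ factors $\pi$ by $\nu^2$ one at a time. The total change is at most $CA^4(1/m+m/\sqrt p)\le CA^4/m$. ∎

In both applications, each population consists of $r$ blocks, $q$ pairs and $N_0$ single features, all mutually independent. The blocks have the same law in the two classes. The two features of a pair are correlated in class 1 and independent in class 2. Thus $D\ge\delta_0p$ for a suitable $\delta_0$.

Let $\mathcal R$ be the set of rows drawn from class 1. We will verify Lemma 3 with $A=C^n$, whichever class $x$ belongs to. Then $\Lambda_1$ and $\Lambda_2$ are both within $C^n/m$ of $\Omega^r*\nu^{N_0+2q}$, and so $n^*\ge c\ln m$ for large $m$.

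*Theorem 2.* Take $m=\lfloor\min(s,p^{1/4})\rfloor$, zero means and unit variances. Use correlation $1/4$ within blocks, and $1/8$ within the pairs of class 1. The precision matrices have absolute row sums at most $8/3$, and $\mathrm{tr}(\Sigma_i^2)\le mp\le sp$.

Given $\xi\sim\nu$, the columns of a block are independent with law $K_\xi=N(\xi/2,\frac34I)$. A Gaussian integral gives

$$\|K_\xi\|_2^2=(16/15)^{(2n+1)/2}e^{|\xi|^2/5},$$

so $\mathbb E\|K_\xi-\nu\|_2^4\le C^n$. The two columns of a pair are draws from $K_\xi$ and $K_{\xi'}$, where $\xi$ and $\xi'$ have correlation $1/2$ in the rows of $\mathcal R$ and are independent elsewhere. Take $f$ to be their joint density minus one. Then $\|f\|_2^2\le(4/3)^{n+1}$, and Lemma 3 applies. Since $s\le p$, we have $\ln m\ge c\ln s$. ∎

*Theorem 3(c).* If $\lambda>1$, then $\mathcal W(\lambda)\supset\mathcal I(d,\lambda/d)$, and $(d-1)\tanh(\lambda/d)>1$ for large $d$. It therefore suffices to treat $\mathcal I(d,\beta)$. We use two standard facts.

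- A zero-field Ising model with coupling $\beta$ is obtained by assigning independent fair signs to the clusters of a random subgraph. That subgraph stochastically dominates bond percolation with parameter $\tanh\beta$ (Grimmett, 2006, Chapters 1 and 3).
- Bond percolation on a random $d$-regular graph, with a fixed parameter above $1/(d-1)$, has a cluster of linear size with probability tending to one (Goerdt, 2001).

Hence there is $a>0$ such that, for every large even $m$, some $d$-regular graph on $m$ vertices has a largest Ising cluster of expected size at least $am$. Use this model for the blocks, with $m$ the largest even integer not exceeding $\min(\sqrt\kappa/2,p^{1/4})$. Give the pairs of class 1 coupling $\beta$, and set all fields to zero.

The independent components have at most $m$ features each, so $\kappa(P_i)\le4m^2\le\kappa$. Since $\kappa\le256p^2$, we also have $\ln m\ge c\ln\kappa$.

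Let $\xi_i$ be the sign of the largest cluster in row $i$ of a block, with ties broken by a fixed ordering. Take the entire block as the remaining latent variable. Each $\nu+e_j$ is then a point mass, and $\|e_j\|_2^2\le2^{2n+1}$.

Let $a_j$ be the probability that vertex $j$ lies in the largest cluster, and write $z_S=\prod_{i\in S}z_i$. Independence of the rows and Jensen's inequality give

$$\bar e_\xi(z)=\sum_{S\ne\emptyset}\ell_S\,\xi_Sz_S,\qquad\ell_S=\frac1m\sum_ja_j^{|S|}\ge a^{|S|}.$$

The density of $\pi-\nu^2$ is $\sum_{\emptyset\ne S\subset\mathcal R}(\tanh\beta)^{|S|}z_Sz_S'$. We may therefore take

$$f(\xi,\xi')=\sum_{\emptyset\ne S\subset\mathcal R}(\tanh\beta)^{|S|}\ell_S^{-2}\,\xi_S\xi'_S ,$$

for which $\|f\|_2^2\le(1+a^{-4})^{n+1}$. Lemma 3 applies. ∎

#### S4.2 Lower bounds in Theorem 3(a) and (b)

Let $P_2$ be uniform. Let $P_1$ have zero fields and $\lfloor p/(2m)\rfloor$ disjoint cliques of size $m$ with coupling $\theta$, where $(m-1)\theta\le1/2$. By (S.3), $D\ge\delta p$ for large $p$ if $\theta^2=C_1\delta/(m-1)$, with $C_1$ an absolute constant. The bound $S\le1/(1-\lambda)$ in the proof of Lemma 2 shows that the correlation $\rho$ within a clique satisfies $|\rho|\le2\theta$.

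Consider the difference between the two densities of a clique's columns, according as $x\sim P_1$ or $x\sim P_2$. Decompose it into degenerate components. Each single column has law $\nu$, so the components of orders zero and one vanish. Each of the $\binom m2$ components of order two is

$$\rho\,z_0z_0'\prod_{i=1}^n(1+\rho z_iz_i'),$$

where row 0 is $x$ and rows $1,\dots,n$ are the class-1 training vectors. Its $L^2$ norm is $|\rho|(1+\rho^2)^{n/2}$.

At least $p/2$ columns lie outside the cliques. Replace the cliques one at a time and apply (S.4). For fixed $m$ and $n$, the components of order at least three contribute $O(p^{-1/2})$ in total. Hence

$$\|\Lambda_1-\Lambda_2\|\le Cm\theta\,e^{2n\theta^2}+O(p^{-1/2}).$$

For (a), take $m=2$, so that $\theta\le\beta$ for small $\delta$. If $n\le\ln(1/\delta)/(8C_1\delta)$, the first term is at most $C\delta^{1/4}\le1/2$.

For (b), take $m-1=\lfloor c_2/\delta\rfloor$. A small enough $c_2$ ensures that $(m-1)\theta\le\min(\lambda,1/2)$ and $Cm\theta e^2\le1/2$. The first term is then at most $1/2$ for all $n\le\theta^{-2}$, and $\theta^{-2}\ge c\delta^{-2}$. ∎
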